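# The Return of Confounding in Dynamic Causal Inference with Unstructured Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic causal inference with text and video aims to reveal how the effect of a feature depends on where it appears. We ask what the estimand of Nakamura and Imai (2026) reports when order is irrelevant, because segments are exchangeable and readers respond only to frequencies. We take the confounding features as known. When document types form a continuum indexed by their treatment rate, we show that sequential adjustment undoes itself. As documents grow, the causal dose-response curve converges at a polynomial rate to the unadjusted association, even if readers ignore the treatment. The incremental intervention also compounds, so that its effect curve develops a jump at the observed odds. Under monotonicity conditions, earlier positions appear more influential at every document length. In long documents, this apparent primacy follows an explicit law whose exponent is a ratio of Fisher informations.

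## 1 Introduction

Researchers who study persuasion often want to know whether an argument works better at the start of a message or at the end. Nakamura and Imai (2026) propose a general method for such questions, dynamic GenAI-Powered Inference (GPI). It divides a document into segments, shifts the odds of a treatment feature in each segment, and adjusts for the other features with the g-formula. In their application, shifting the first sentence matters more than shifting the second, which they relate to order effects among survey respondents.

The g-formula, however, also changes the rest of the document. After each intervention, it draws later confounding features from their conditional distribution given the altered past. Segments of a document usually share a topic and an author. An inserted treatment is therefore read as evidence about the type of document, and the later text moves toward that type.

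In this paper, we determine how far it moves. We consider exchangeable segments and readers who cannot perceive order, and obtain three sets of results.

First, we show that the counterfactual document turns into a document whose natural treatment rate is the imposed one (Theorem 1). This holds for types of any finite dimension. When the treatment rate indexes the types, the adjusted and unadjusted curves coincide in the limit. All of the confounding returns.

Second, we find the long-document limit of the incremental intervention (Theorem 2). Any fixed increase in the odds drives documents to the highest treatment rate in the population. With $S$ segments, an odds ratio $\delta$ near one acts like $\delta^{\log S}$.

Third, we characterize the resulting position effects. Under monotonicity, moving a larger odds shift to an earlier segment can only raise the estimand (Theorem 3). In long documents, the effect at relative position $t\in(0,1]$ is a weighted average of

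$$\frac{\tau+\beta\,(1-t^{\rho})}{t},$$

where $\tau$ is the effect on the reader, $\beta$ is a confounding slope, and $\rho$ is an information ratio (Theorem 4).

Section 2 works out an example in closed form. Section 3 states the general results and gives a contrast that avoids these effects. Section 4 discusses their scope.

**Related Literature.** Dynamic GPI combines the g-formula (Robins, 1986) with a variant of the incremental interventions of Kennedy (2019). It has since been extended to video (Nakamura et al., 2026). Recent work on text as treatment examines representations that encode the treatment (Feldman et al., 2026; Neubrander et al., 2026), whereas our results hold with a perfect representation. Kim et al. (2021) analyze incremental effects over long horizons with a constant propensity score, which excludes compounding. Our findings involve no misspecified model, unlike the g-null paradox (Robins and Wasserman, 1997).

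The tension between unit heterogeneity and dynamic feedback is well known (Imai and Kim, 2019). The closest work is Ortega et al. (2021), who explain how a sequence model mistakes imposed actions for evidence about a latent variable. The qualitative mechanism here is theirs. They suggest that it matters little when the observations are highly informative. We prove that, with a continuum of types, informative observations only slow it down, and we identify its limit and its position profile.

Our proofs draw on two other literatures. Simulating the g-formula is sequential imputation (Kong et al., 1994) without importance weights, and it resembles online EM (Cappé and Moulines, 2009). Our Lyapunov function adapts the free energy of Neal and Hinton (1998) to the exact posterior, which gives a nonasymptotic rate without a unimodal likelihood. The quantity $1-\rho$ is a fraction of missing information (Dempster et al., 1977). Finally, the shifted treatment process is a nonlinear urn (Hill et al., 1980). Its drift to an extreme in Theorem 2(b) is of a kind familiar from misspecified learning (Esponda et al., 2021; Frick et al., 2023).

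## 2 Motivating Example: A Reader Who Only Counts

Each document has a latent rate $r$, uniform on $(0,1)$. Given $r$, sentence $s$ contains the treatment feature ($W_s=1$) with probability $r$ and emotive language ($U_s=1$) with probability $r$, all independently. The reader's expected response is the share of emotive sentences. Thus, the reader ignores both the treatment and the order.

Given the first $n$ sentences, the next is emotive with probability $\{1+\sum_{s\le n}(W_s+U_s)\}/(2n+2)$. Let $\mu_n$ be the mean of this probability under the g-formula with treatments $w_1,w_2,\ldots$ Then $\mu_0=1/2$ and

$$(2n+2)\mu_n=(2n+1)\mu_{n-1}+w_n .$$

If every sentence is treated, this gives $1-\mu_{k-1}=\binom{2k}{k}4^{-k}$. By symmetry, the adjusted contrast between treating all $S$ sentences and treating none is

$$1-\frac2S\sum_{k=1}^S\binom{2k}{k}4^{-k}=1-\frac{4}{\sqrt{\pi S}}+O(S^{-1}).$$

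The unadjusted contrast is $S/(S+2)$. Table 1 compares the two.

| $S$ | 1 | 2 | 5 | 10 | 100 | 1000 |
|---|---|---|---|---|---|---|
| Adjusted | 0 | 0.125 | 0.317 | 0.460 | 0.793 | 0.931 |
| Unadjusted | 0.333 | 0.500 | 0.714 | 0.833 | 0.980 | 0.998 |
| Ratio | 0% | 25% | 44% | 55% | 81% | 93% |

*Table 1: Population contrasts when the treatment has no effect on the reader.*

With ten sentences, more than half of the confounding has returned. An apparent order effect is already present with two. Multiplying the treatment odds by $\delta$ in the first sentence changes the estimand by $(\delta-1)/\{16(\delta+1)\}$, while doing so in the second changes nothing.

## 3 The Main Results

### 3.1 Setup

A document has $S$ segments. Segment $s$ has a binary treatment feature $W_s$ and confounding features $U_s=(Z_s,L_s)$ in a finite set $\mathcal Z\times\mathcal L$. The *content* $Z_s$ is related to the treatment through the type of the document. The *wording* $L_s$ is related to it within the segment. Either may be absent. Overbars denote histories, and $\|\cdot\|$ is the $\ell_1$ norm.

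**Assumption 1 (Exchangeable segments).** *A type $\theta=(r,F)$ is drawn from a distribution $\Pi$, where $r\in(0,1)$ and $F$ is a positive distribution on $\mathcal Z$. Given $\theta$, segments are independent with*

$$\mathbb P(W_s=w,Z_s=j,L_s=l\mid\theta)=r^w(1-r)^{1-w}F(j)K(l\mid w,j)$$

*for a fixed positive kernel $K$. The support $\mathcal T$ of $\Pi$ is a compact set of such pairs.*

Let $x_n$ be the share of treated segments among the first $n$. Let $f_n$ and $g_n$ be the empirical distributions of $Z_s$ and $U_s$ over those segments.

**Assumption 2 (Order-blind reader).** *$\mathbb E[Y\mid\overline W_S,\overline U_S]=h(x_S,g_S)$ for a Lipschitz function $h$ that does not depend on $S$.*

Write $r_-$ and $r_+$ for the smallest and largest rates in $\mathcal T$. Write $x^*$ for the point of $[r_-,r_+]$ nearest to $x$.

**Assumption 3 (Continuum of types).** *We have $r_-<r_+$, and there are constants $M\ge1$ and $c_0,d>0$ such that:*

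*(a) for each $(r,F)\in\mathcal T$ and $r'\in[r_-,r_+]$, some $(r',F')\in\mathcal T$ satisfies $\max_j|\log\{F'(j)/F(j)\}|\le M|r'-r|$;*

*(b) every ball of radius $\epsilon\le1$ centered in $\mathcal T$ has $\Pi$-probability at least $c_0\epsilon^d$.*

For example, the types may form a Lipschitz curve $(r,F_r)$, with the density of $r$ bounded below. Higher-dimensional families are also allowed. Define

$$G_{x,F}(j,l)=F(j)\{xK(l\mid1,j)+(1-x)K(l\mid0,j)\},\qquad \mathcal G(x)=\{G_{r,F}:(r,F)\in\mathcal T,\ r=x^*\}.$$

Thus, $G_\theta$ is the distribution of $U_s$ in a document of type $\theta$. The set $\mathcal G(x)$ collects these distributions over the types whose natural treatment rate is $x^*$.

This model belongs to the dynamic GPI framework. To see this, generate $U_s$ and then $W_s$ from their conditional distributions given the past, using fresh noise. Let each segment and its internal representation consist of $(W_s,U_s)$ and independent irrelevant features, and assign documents to readers at random. The treatment and confounding features are then separate coordinates with product support. The propensity scores are bounded away from zero and one, uniformly in $S$.

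### 3.2 Causal estimand

A *sequential intervention* $Q$ draws $U_s$ from $\mathbb P(U_s\mid\overline W_{s-1},\overline U_{s-1})$. It then sets $W_s=1$ with a probability $q_s$, which may depend on $(\overline W_{s-1},\overline U_s)$. The g-formula is

$$\Psi_S(Q)=\mathbb E_Q[h(x_S,g_S)].$$

When $q_s$ depends only on past treatments, the unadjusted counterpart is

$$\Psi^{\rm un}_S(Q)=\sum_{\overline w}Q(\overline w)\,\mathbb E[Y\mid\overline W_S=\overline w].$$

The estimand of Nakamura and Imai (2026), which we write as $\Psi_S(\boldsymbol\delta)$, takes $q_s=q(\delta_s,p_s)$, where

$$q(\delta,p)=\frac{\delta p}{\delta p+1-p},\qquad p_s=\mathbb P(W_s=1\mid\overline W_{s-1}).$$

We write $\Psi_S(\delta)$ when every $\delta_s$ equals $\delta$. Throughout, $C$ denotes a constant that does not depend on $S$ or $Q$.

### 3.3 The return of confounding

Our first result applies to every sequential intervention. Set $\kappa=1/(2+4M^2)$ and

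$$e_n=\mathbb E_Q(q_{n+1}-x_n)^2,\qquad \varepsilon_S^2=S^{-\kappa}\Bigl(1+\sum_{n=1}^{S-1}n^{\kappa-1}e_n\Bigr).$$

We have $\varepsilon_S\to0$ whenever the treatment probability settles down, in the sense that $e_n\to0$. Also define

$$\omega=\sup_x\sup_{G,G'\in\mathcal G(x)}|h(x,G)-h(x,G')|,\qquad \nu=\max_j\|K(\cdot\mid1,j)-K(\cdot\mid0,j)\|.$$

Here $\omega$ is the variation in the outcome among types with the same treatment rate, and $\nu$ measures confounding by wording.

**Theorem 1 (Return of confounding).** *Under Assumptions 1–3, every sequential intervention satisfies*

$$\mathbb E_Q\,{\rm dist}\{g_S,\mathcal G(x_S)\}\le C\varepsilon_S. \tag{1}$$

*If $q_s$ depends only on past treatments, then*

$$|\Psi_S(Q)-\Psi_S^{\rm un}(Q)|\le\omega+C\varepsilon_S+C\nu\,\mathbb E_Q|x_S-x_S^*|. \tag{2}$$

Appendix S1.1 gives the proof. We have $\omega=0$ when the types form a curve. We also have $\omega=0$ in any dimension if $K$ does not depend on content and the reader responds only to treatment and wording. When $\omega=0$, let $y(x)$ be the common value of $h(x,\cdot)$ on $\mathcal G(x)$, which is Lipschitz in $x$ by Assumption 3(a).

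In that case, suppose that each segment is treated independently with probability $x\in[r_-,r_+]$. Then $e_n\le1/n$, and

$$\Psi_S(Q)=\Psi_S^{\rm un}(Q)+O(S^{-\kappa/2})=y(x)+O(S^{-\kappa/2}).$$

The randomized and fully adjusted dose-response curve converges to the raw regression of the outcome on the treatment share.

The continuum is essential. Take two types $(r_0,F_0)$ and $(r_1,F_1)$ with $0<{\rm KL}(r_1\|r_0)<{\rm KL}(F_0\|F_1)$, and treat independently at rate $r_1$. The log posterior odds of type 1 have bounded increments. Their drift tends to ${\rm KL}(r_1\|r_0)-{\rm KL}(F_0\|F_1)<0$ as the odds tend to zero. By Azuma's inequality, the content therefore settles at $F_0$ with positive probability. Theorem 1 shows that no such trap exists along a continuum.

### 3.4 The incremental curve

We next apply Theorem 1 to the incremental intervention.

**Theorem 2 (Compounding).** *Suppose that Assumptions 1–3 hold and that all segments share the parameter $\delta$.*

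*(a) Uniformly over $\delta$ in any compact subset of $(0,\infty)$, we have $\varepsilon_S\to0$ and*

$$|\Psi_S(\delta)-\Psi_S^{\rm un}(\delta)|\le\omega+C\nu|\log\delta|+o(1).$$

*(b) For fixed $\delta$, the share $x_S$ converges in probability to $q(\delta,r_+)$ if $\delta>1$, and to $q(\delta,r_-)$ if $\delta<1$.*

*(c) If $\delta=\exp(\gamma/\log S)$ for fixed $\gamma\in\mathbb R$, then $x_S$ converges in distribution to $q(e^\gamma,r)^*$, where $r$ is drawn from $\Pi$.*

*If $\omega=0$, then in (b) and (c) the estimand converges to the expectation of $y$ at the stated limit.*

Appendix S1.2 gives the proof. When $\omega=\nu=0$, the entire adjusted curve merges with the unadjusted one. When $y$ is strictly increasing, the limiting curve jumps from $y(r_-)$ to $y(r_+)$ at $\delta=1$. It is determined by the extreme types, however rare they are. Part (c) resolves the jump, which takes place over a window of width $1/\log S$.

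### 3.5 Position effects

We now let the odds shift vary across segments. The first result holds at every length and does not require a continuum.

**Assumption 4 (Monotonicity).** *Types have the form $(r,F_r)$, and $\mathcal Z$ and $\mathcal L$ are totally ordered. For $j>j'$, the ratio $F_r(j)/F_r(j')$ is nondecreasing in $r$. The kernel $K(\cdot\mid w,j)$ is stochastically nondecreasing in $w$ and $j$. Raising any one $W_s$, $Z_s$ or $L_s$ does not lower $h(x_S,g_S)$.*

**Theorem 3 (Primacy at every length).** *Suppose that Assumptions 1, 2 and 4 hold. If $\delta_s>\delta_{s+1}$ and $\boldsymbol\delta'$ exchanges these two entries, then $\Psi_S(\boldsymbol\delta)\ge\Psi_S(\boldsymbol\delta')$. The inequality is strict if $r$ is nondegenerate and $h$ is strictly increasing in $x$. In particular, for every $\delta>1$,*

$$\Psi_S(\delta,1,\ldots,1)\ge\Psi_S(1,\delta,\ldots,1)\ge\cdots\ge\Psi_S(1,\ldots,1,\delta)\ge\Psi_S(1),$$

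*and all these inequalities are reversed for $\delta<1$.*

Appendix S1.3 gives the proof. A larger response at the first position than at the second is thus to be expected even when readers cannot perceive order.

We next derive the exact shape of this pattern. Under $\delta=1$, the pair $(x_n,f_n)$ converges almost surely to a random type $\theta^\dagger\in\mathcal T$, as shown in Appendix S1.4. Its rate has the same distribution as $r$ under $\Pi$.

**Assumption 5 (Smoothness).** *The function $h$ is continuously differentiable. With probability one, $\mathcal T$ is a $C^1$ submanifold without boundary in a neighborhood of $\theta^\dagger$.*

The second condition holds if the types form a $C^1$ curve $(r,F_r)$ and $r$ has no atom at $r_\pm$. In that case, $\theta^\dagger$ has distribution $\Pi$.

At a smooth point $\theta=(r,F)$, consider the tangent vectors of the form $(1,\dot F)$. Let $\dot\theta$ be the one that minimizes $I=\sum_j\dot F(j)^2/F(j)$. This is the least favorable direction for estimating $r$ (Stein, 1956). With $I$ at its minimum, define

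$$v=r(1-r),\qquad \rho=\frac1{1+vI},\qquad \tau=\partial_xh(r,G_\theta),\qquad \beta=\frac{d}{d\epsilon}h(r,G_{\theta+\epsilon\dot\theta})\Big|_{\epsilon=0}.$$

Thus, $\rho$ is the share of a segment's information about $r$ that is carried by its treatment feature. For a curve of types, $y'(r)=\tau+\beta$, so $\beta$ is exactly the confounding bias of the unadjusted slope.

**Theorem 4 (Position profile).** *Suppose that Assumptions 1–3 and 5 hold. Fix $0<t_0<t_1\le1$. Let $\delta_s=e^\lambda$ for $t_0S<s\le t_1S$, and $\delta_s=1$ otherwise. Then, as $\lambda\to0$,*

$$\limsup_{S\to\infty}\Bigl|\Psi_S(\boldsymbol\delta)-\Psi_S(1)-\lambda\int_{t_0}^{t_1}k(t)\,dt\Bigr|=o(\lambda),$$

*where*

$$k(t)=\frac1t\,\mathbb E\bigl[v\{\tau+\beta(1-t^\rho)\}\bigr]$$

*and $v,\rho,\tau,\beta$ are evaluated at $\theta^\dagger$.*

Appendix S1.4 gives the proof. The formula separates two sources of primacy. The factor $1/t$ arises because an early treatment induces later treatments. Even without confounding, a shift one tenth of the way through a document has nine times the effect of a shift nine tenths of the way through. The factor $1-t^\rho$ is the fraction of the confounding slope that survives adjustment. Adjustment is complete at the end of the document and removes nothing in the limit at its beginning.

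### 3.6 Isolating the reader

If the question concerns the reader, one can hold the entire remainder of the document fixed. Let $\mu(\overline W_S,\overline U_S)=\mathbb E[Y\mid\overline W_S,\overline U_S]$, and define

$$\tau_s=\mathbb E[\mu(W_s=1,W_{-s},\overline U_S)-\mu(W_s=0,W_{-s},\overline U_S)].$$

This is the static estimand of Imai and Nakamura (2026), with all other segments included among the confounders.

Under Assumptions 1 and 2, exchangeability gives $\tau_1=\cdots=\tau_S$, and these contrasts vanish if the reader ignores the treatment. The relevant propensity score, $\mathbb P(W_s=1\mid W_{-s},\overline U_S)$, is a posterior average of $\mathbb P(W_s=1\mid U_s,\theta)$. It is therefore bounded away from zero and one uniformly in $S$. Differences among the $\tau_s$ contradict our order-free model, whereas differences among position-specific incremental curves are predicted by it.

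## 4 Conclusion

We have shown that dynamic adjustment can reproduce the association it is meant to remove. It can also generate order effects that belong to neither the documents nor their readers. These are properties of the estimand, so larger samples and better representations do not change them.

Their interpretation depends on how documents are produced. For an autoregressive generator that is interrupted while writing, $\Psi_S$ is a true total effect, which includes the rewriting of later text. For an author who chooses the type first, overwriting a treatment changes no later content, and the returned confounding is bias. The two mechanisms yield the same data, so random assignment of documents cannot distinguish them.

Our analysis has limits. It uses finite-valued confounders and the factorization in Assumption 1. The conclusion that adjusted and unadjusted curves coincide requires $\omega=0$, and convergence can be slow when content is highly informative. The Hong Kong vignettes analyzed by Nakamura and Imai (2026) were assembled from a menu of components. We do not claim that they satisfy Assumption 1, or that the order effect found there is spurious.

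## References

Cappé, O. and Moulines, E. (2009). On-line expectation-maximization algorithm for latent data models. *JRSS B* 71.

Dempster, A., Laird, N. and Rubin, D. (1977). Maximum likelihood from incomplete data via the EM algorithm. *JRSS B* 39.

Esponda, I., Pouzo, D. and Yamamoto, Y. (2021). Asymptotic behavior of Bayesian learners with misspecified models. *Journal of Economic Theory* 195.

Feldman, O., Venugopal, A., Spiess, J. and Feder, A. (2026). Causal effect estimation with latent textual treatments. arXiv:2602.15730.

Frick, M., Iijima, R. and Ishii, Y. (2023). Belief convergence under misspecified learning: A martingale approach. *Review of Economic Studies* 90.

Hill, B., Lane, D. and Sudderth, W. (1980). A strong law for some generalized urn processes. *Annals of Probability* 8.

Imai, K. and Kim, I. S. (2019). When should we use unit fixed effects regression models for causal inference with longitudinal data? *American Journal of Political Science* 63.

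Imai, K. and Nakamura, K. (2026). Causal inference with generative artificial intelligence: Application to texts as treatments. arXiv:2410.00903.

Kennedy, E. (2019). Nonparametric causal effects based on incremental propensity score interventions. *JASA* 114.

Kim, K., Kennedy, E. and Naimi, A. (2021). Incremental intervention effects in studies with dropout and many timepoints. arXiv:1907.04004.

Kong, A., Liu, J. and Wong, W. (1994). Sequential imputations and Bayesian missing data problems. *JASA* 89.

Nakamura, K., Breuer, A., Crespin, M., Dietrich, B. and Imai, K. (2026). Causal inference with video features as treatments. arXiv:2607.06126.

Nakamura, K. and Imai, K. (2026). GenAI powered dynamic causal inference with unstructured data. arXiv:2605.07834.

Neal, R. and Hinton, G. (1998). A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models*.

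Neubrander, M., Tierney, G. and Volfovsky, A. (2026). The confounder trap: Treatment-encoding representations in causal inference with text. arXiv:2607.26309.

Ortega, P. et al. (2021). Shaking the foundations: Delusions in sequence models for interaction and control. arXiv:2110.10819.

Robins, J. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling* 7.

Robins, J. and Wasserman, L. (1997). Estimation of effects of sequential treatments by reparameterizing directed acyclic graphs. *UAI*.

Stein, C. (1956). Efficient nonparametric testing and estimation. *Third Berkeley Symposium*.

# Appendix

## S1 Theoretical Proofs

Let $\ell(x,r)=-x\log r-(1-x)\log(1-r)$ and $\eta_n^2=\log(n+1)/n$. For $\theta=(r,F)\in\mathcal T$, put

$$a_n(\theta)=\ell(x_n,r)-\ell(x_n,x_n^*),\qquad b_n(\theta)={\rm KL}(f_n\|F).$$

We have $a_n={\rm KL}(x_n^*\|r)+(x_n-x_n^*)({\rm logit}\,x_n^*-{\rm logit}\,r)$, and the second term is nonnegative. Pinsker's inequality therefore gives

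$$a_n\ge2(r-x_n^*)^2,\qquad b_n\ge\tfrac12\|F-f_n\|^2. \tag{S1}$$

Define

$$J_n=-\log\int e^{-n(a_n+b_n)}d\Pi,\qquad m_n=\min_{\mathcal T}(a_n+b_n),\qquad d\Pi_n=e^{J_n-n(a_n+b_n)}d\Pi,$$

with $\Pi_0=\Pi$. Because $K$ does not depend on $\theta$, the measure $\Pi_n$ is the posterior given $n$ segments. We write $\Pi_n[\cdot]$ for integration against it. Under any sequential intervention, $U_{n+1}$ has conditional distribution $\Pi_n[G_\theta]$, and $Z_{n+1}$ has conditional distribution $\overline F_n=\Pi_n[F]$. Lemmas 1 and 2 are proved in Section S1.5.

### S1.1 Proof of Theorem 1

We iterate Lemma 2, using $J_1\le C$ and $\prod_{i=n}^{S-1}\{1+(1-\kappa)/i\}\le e(S/n)^{1-\kappa}$. Since $\sum_n n^{\kappa-1}\eta_n^2<\infty$, this gives $\mathbb E_QJ_S/S\le C\varepsilon_S^2$. The same bound holds with any $n\le S$ in place of $S$. By Lemma 1(i) and (S1),

$$\mathbb E_Q\,\Pi_n\bigl[\|\theta-(x_n^*,f_n)\|\bigr]\le C\varepsilon_n. \tag{S2}$$

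By Assumption 3(a), the expected distance from $f_S$ to $\{F:(x_S^*,F)\in\mathcal T\}$ is then at most $C\varepsilon_S$. To prove (1), it remains to show that

$$\mathbb E_Q\|g_S-G_{x_S^*,f_S}\|\le C\varepsilon_S. \tag{S3}$$

The differences $g_S-S^{-1}\sum_{n=0}^{S-1}\Pi_n[G_\theta]$ and $f_S-S^{-1}\sum_{n=0}^{S-1}\overline F_n$ are averages of bounded martingale differences. Their expected norms are at most $CS^{-1/2}\le C\varepsilon_S$. Since $G_{x,F}$ is linear in $F$, it suffices to average the bound

$$\|\Pi_n[G_\theta]-G_{x_S^*,\overline F_n}\|\le2\Pi_n[|r-x_n^*|]+2|x_n-x_S|$$

over $1\le n<S$. The term $n=0$ contributes only $O(1/S)$.

For the first term, use (S2) and $\varepsilon_n\le(S/n)^{\kappa/2}\varepsilon_S$. For the second, the recursion $x_{i+1}-x_i=(W_{i+1}-x_i)/(i+1)$ gives

$$\mathbb E_Q|x_n-x_S|\le\sum_{i=n}^{S-1}\frac{\sqrt{e_i}}{i+1}+n^{-1/2}.$$

Its average over $n$ is at most $(S^{-1}\sum_{i<S}e_i)^{1/2}+2S^{-1/2}\le3\varepsilon_S$. This proves (S3) and (1).

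Now consider the observed distribution. Given $\overline W_S$ and $\theta$, the $U_s$ are independent with average distribution $G_{x_S,F}$. Moreover, $\|G_{x,F}-G_{x^*,F}\|\le\nu|x-x^*|$. Lemma 1(iii) and Assumption 3(a) thus imply

$$\mathbb E[{\rm dist}\{g_S,\mathcal G(x_S)\}\mid\overline W_S]\le C\eta_S+\nu|x_S-x_S^*|.$$

Average this over the treatment paths drawn by $Q$ and compare it with (1). The function $h(x_S,\cdot)$ is Lipschitz and varies by at most $\omega$ on $\mathcal G(x_S)$. Since $\eta_S\le C\varepsilon_S$, we obtain (2). ∎

### S1.2 Proof of Theorem 2

Constants in this proof may depend on the compact set containing $\delta$. Let $\lambda=\log\delta$ and $D(x)=q(\delta,x^*)-x$. We use the bound $|q(\delta,p)-p|\le|\lambda|/4$. By Lemma 1(iii),

$$q_{n+1}-x_n=D(x_n)+O(\eta_n). \tag{S4}$$

Let $V(x)={\rm dist}(x,B)^2$ for a closed interval $B\subset[0,1]$. Suppose that $V'D\le-\alpha V$ for some $\alpha\in(0,1/4]$. Since $V'$ is 2-Lipschitz, (S4) gives

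$$\mathbb E_QV(x_{n+1})\le\Bigl(1-\frac\alpha{n+1}\Bigr)\mathbb E_QV(x_n)+\frac{C\eta_n}n.$$

Because $\sum_nn^{-3/4}\eta_n<\infty$, it follows that $\mathbb E_QV(x_n)\le Cn^{-\alpha}$, with $C$ independent of $\alpha$.

**Parts (a) and (b).** First take $B=[q(\delta,r_-),q(\delta,r_+)]$. Since $q(\delta,x^*)\in B$, we have $V'D\le-2V$. Hence

$$\{\mathbb E_Q(x_n-x_n^*)^2\}^{1/2}\le|\lambda|/4+Cn^{-1/8},\qquad e_n\le C(\lambda^2+n^{-1/4}). \tag{S5}$$

Next let $\delta>1$, and take $B=\{x_\delta\}$ with $x_\delta=q(\delta,r_+)$. If $x\ge r_+$, then $D(x)=x_\delta-x$. If $x<r_+$, then

$$D(x)\ge q(\delta,x^*)-x^*\ge c\lambda\ge c\lambda(x_\delta-x)$$

for a constant $c>0$. We choose $c$ so small that $c\lambda\le1/4$. It follows that $\mathbb E_Q(x_n-x_\delta)^2\le Cn^{-c\lambda}$. The case $\delta<1$ is symmetric, which proves (b).

Since $D$ is Lipschitz and vanishes at $x_\delta$, we also have $e_n\le Cn^{-c|\lambda|}$. Use this bound when $|\lambda|\ge(\log n)^{-1/2}$, and use (S5) otherwise. Then $\sup_\delta e_n\to0$, so $\sup_\delta\varepsilon_S\to0$. Part (a) follows from (2) and (S5).

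**Part (c).** For $\gamma=0$, the treatments have their observed distribution, and the law of large numbers applies given $r$. By symmetry, it remains to consider $\gamma>0$.

Let $n_0=\lceil\sqrt{\log S}\rceil$. The distribution of the first $n_0$ treatments is within total variation distance $n_0\lambda/4\to0$ of the observed one. Hence $x_{n_0}^*$ converges in distribution to $r$.

Let $u$ solve $\dot u=D(u)$ with $u(0)=x_{n_0}^*$, and put $u_n=u(\sum_{i=n_0+1}^n1/i)$. Then $u_{n+1}=u_n+D(u_n)/(n+1)+O(n^{-2})$. Since $D'\le\delta-1$ almost everywhere, (S4) shows that $d_n=\mathbb E_Q(x_n-u_n)^2$ satisfies

$$d_{n+1}\le\Bigl(1+\frac{2(\delta-1)}{n+1}\Bigr)d_n+\frac{C\eta_n}n.$$

The product of these factors is bounded, because $(\delta-1)\log S\to\gamma$. Also, $d_{n_0}\to0$ by (S5), and $\sum_{n\ge n_0}\eta_n/n\to0$. Thus $d_S\to0$.

While $u\le r_+$, the derivative of ${\rm logit}\,u$ is $\lambda+O(\lambda^2)$. After reaching $r_+$, the solution stays in $[r_+,x_\delta]$, an interval of length at most $\lambda/4$. The elapsed time is $\{1+o(1)\}\log S$. Therefore $u_S=q(e^\gamma,x_{n_0}^*)^*+o(1)$, which proves (c).

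Finally, if $\omega=0$, then (1) gives $|\Psi_S(\delta)-\mathbb E_Qy(x_S)|\le C\varepsilon_S$. The last claim follows from the continuity of $y$. ∎

### S1.3 Proof of Theorem 3

We couple the two interventions, using primes for $\boldsymbol\delta'$. Let $N_n=nx_n$. The probability $p_{n+1}$ is a nondecreasing function of $N_n$, because a larger count multiplies the posterior by a power of $r/(1-r)$. It is strictly increasing if $r$ is nondegenerate.

**Treatments.** Use the same treatments before segment $s$. Let $p=p_s$, and let $p^w$ be the value of $p_{s+1}$ after $W_s=w$. Since $p=pp^1+(1-p)p^0$, we have $p^0\le p\le p^1$. The function

$$\phi(z)=\frac{1+(\delta_{s+1}-1)z}{1+(\delta_s-1)z}$$

is strictly decreasing. Comparing the distributions of $(W_s,W_{s+1})$ under the two interventions gives

$$\frac{Q(11)}{Q'(11)}=\frac{\phi(p)}{\phi(p^1)}\ge1,\qquad \frac{Q(00)}{Q'(00)}=\frac{\phi(p)}{\phi(p^0)}\le1,\qquad Q(W_s=1)\ge Q'(W_s=1).$$

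This is stochastic dominance on the chain $00<01<10<11$. We can therefore arrange that $N_s\ge N_s'$ and $N_{s+1}\ge N_{s+1}'$. Drawing later treatments from common uniform variables gives $W_n\ge W_n'$ for $n>s+1$. Thus $N_n\ge N_n'$ for all $n$.

**Confounding features.** Fix the two treatment paths, and suppose that $Z_i\ge Z_i'$ for all $i\le n$. Then

$$\frac{d\Pi_n}{d\Pi_n'}\propto\Bigl(\frac r{1-r}\Bigr)^{N_n-N_n'}\prod_{i\le n}\frac{F_r(Z_i)}{F_r(Z_i')}$$

is nondecreasing in $r$, so $\Pi_n$ stochastically dominates $\Pi_n'$. We may generate $U_{n+1}$ by drawing, in turn, $r\sim\Pi_n$, an auxiliary $\widetilde W\sim{\rm Bernoulli}(r)$, $Z_{n+1}\sim F_r$, and $L_{n+1}\sim K(\cdot\mid\widetilde W,Z_{n+1})$. Each draw can be coupled monotonically by Assumption 4. By induction, $U_n\ge U_n'$ coordinatewise for all $n$, and the inequality follows.

If $r$ is nondegenerate, then $Q(11)>Q'(11)$. So $N_{s+1}>N_{s+1}'$ with positive probability, and this gap persists until segment $S$. This gives strictness. The displayed chain follows by adjacent exchanges. Its last inequality holds because $\delta_S$ affects only $W_S$. ∎

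### S1.4 Proof of Theorem 4

**The limiting type.** Run the intervention $\delta=1$ indefinitely. Its treatments have the observed distribution, so $x_n$ converges almost surely to a variable distributed as $r$. By Jensen's inequality, $e_n\le\mathbb E(r-x_n)^2\le1/n$. Equations (S2) and (S3) then give

$$\mathbb E_Q\|\Pi_n[G_\theta]-g_n\|\le Cn^{-\kappa/2}.$$

The conditional mean of $g_{n+1}-g_n$ is $(\Pi_n[G_\theta]-g_n)/(n+1)$. These means are therefore absolutely summable almost surely, and the martingale part is bounded in $L^2$. Hence $g_n$ converges almost surely. By (1) and compactness, $(x_n,f_n,g_n)\to(\theta^\dagger,G_{\theta^\dagger})$ with $\theta^\dagger\in\mathcal T$.

Let the shifted process share this path up to $n_0=\lfloor t_0S\rfloor$ and then continue with fresh randomness. Condition on the whole unshifted path. Write $\theta=(r,F)$ for its limit and $\theta'$ for a generic type.

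Taking a limit of difference quotients in Assumption 3(a) shows that the tangent space $T$ at $\theta$ contains a vector $(1,\dot F)$ with $|\dot F(j)|\le MF(j)$. Consequently, $r_-<r<r_+$, the vector $\dot\theta$ exists, and $\beta$ is bounded uniformly in $\theta$.

**Stability.** Let $|\lambda|\le1$ and $\Delta_n=|x_n-r|+\|g_n-G_\theta\|$. Bounding the KL divergence by the chi-squared divergence gives $m_n\le a_n(\theta)+b_n(\theta)\le C\Delta_n^2$. By Lemma 1 and (S1),

$$\Pi_n[\|\theta'-\theta\|]+|q_{n+1}-r|\le C(\Delta_n+\eta_n+|\lambda|).$$

Summing over segments and applying Doob's inequality gives, uniformly for $n_0\le n\le S$,

$$n\Delta_n\le n_0\Delta_{n_0}+C\sum_{i=n_0}^{n-1}(\Delta_i+\eta_i+|\lambda|)+O_p(\sqrt S).$$

Gronwall's inequality yields

$$\max_{n_0\le n\le S}\Delta_n\le C|\lambda|+o_p(1), \tag{S6}$$

where $C$ depends on $t_0$ but not on $\theta$.

Below, $o(\lambda)$ denotes a term bounded by $|\lambda|\varrho_\theta(\lambda)$, where $\varrho_\theta(\lambda)\to0$ as $\lambda\to0$. For each fixed small $\lambda\ne0$, the bound holds uniformly over $n_0\le n\le S$ with probability tending to one as $S\to\infty$. We use $o(\lambda^2)$ in the same way.

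**Linearizing the posterior.** Use the inner product with squared norm $|(z,A)|_\theta^2=z^2/v+\sum_jA(j)^2/F(j)$. Let $\zeta_n$ be the orthogonal projection of $(x_n,f_n)-\theta$ onto $T$. For small $\lambda$, (S6) gives $x_n^*=x_n$.

By Lemma 1(i) and Markov's inequality, $\Pi_n$ assigns probability $1-o(1)$ to the set $\{a_n+b_n\le m_n+|\lambda|^3\}$. By (S1), this set lies within $O(\lambda)$ of $\theta$. At that scale, every point of $\mathcal T$ is within $o(\lambda)$ of $\theta+T$, and conversely. Taylor expansion and Pythagoras' theorem give, for such $\theta'\in\mathcal T$,

$$(a_n+b_n)(\theta')=\tfrac12|(x_n,f_n)-\theta-\zeta_n|_\theta^2+\tfrac12|\theta'-\theta-\zeta_n|_\theta^2+o(\lambda^2).$$

Some point of $\mathcal T$ makes the second term $o(\lambda^2)$. The same must therefore hold for every point of the set above, so

$$\Pi_n[\|\theta'-\theta-\zeta_n\|]=o(\lambda). \tag{S7}$$

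**The limiting dynamics.** Both $\dot\theta$ and $(1,0)$ are orthogonal to the tangent vectors with first coordinate zero. The projection of $(1,0)$ onto $T$ is therefore $\dot\theta\,v^{-1}/(v^{-1}+I)=\rho\dot\theta$.

Let $\xi_n=x_n-r$, and let $\chi$ be the indicator of $(t_0,t_1]$, evaluated at $(n+1)/S$. Lemma 1(iii) and (S6) give $q_{n+1}=x_n+\lambda v\chi+o(\lambda)$. Writing $\zeta_n^{(1)}$ for the first coordinate of $\zeta_n$, we obtain from (S7)

$$(q_{n+1},\overline F_n)-\theta=\zeta_n+(\xi_n+\lambda v\chi-\zeta_n^{(1)})(1,0)+o(\lambda).$$

The conditional mean increments of $\xi_n$ and $\zeta_n$ are thus

$$\frac{\lambda v\chi+o(\lambda)}{n+1}\qquad\text{and}\qquad\frac{\rho(\xi_n+\lambda v\chi-\zeta_n^{(1)})\dot\theta+o(\lambda)}{n+1}.$$

The accumulated martingale parts are $O_p(S^{-1/2})$. By Gronwall's inequality, $\xi_n=\xi(n/S)+o(\lambda)$ and $\zeta_n=\zeta(n/S)\dot\theta+o(\lambda)$, where

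$$t\xi'=\lambda v\chi,\qquad t\zeta'=\rho(\xi+\lambda v\chi-\zeta),\qquad \xi(t_0)=\zeta(t_0)=0.$$

The solutions are

$$\xi(t)=\lambda v\int_{t_0}^{t\wedge t_1}\frac{du}u,\qquad \zeta(t)=\lambda v\int_{t_0}^{t\wedge t_1}\Bigl\{1-(1-\rho)\Bigl(\frac ut\Bigr)^\rho\Bigr\}\frac{du}u.$$

Since $\int_u^1\{1-(1-\rho)(u/t)^\rho\}\,dt=1-u^\rho$, we have

$$\int_{t_0}^1\zeta(t)\,dt=\lambda v\int_{t_0}^{t_1}\frac{1-u^\rho}u\,du.$$

Let $\dot G$ be the derivative of $G_\theta$ along $\dot\theta$. Averaging the predictive distributions and using (S7) gives $g_S-G_\theta=\dot G\int_{t_0}^1\zeta(t)\,dt+o(\lambda)$. Hence

$$h(x_S,g_S)-h(r,G_\theta)=\lambda v\int_{t_0}^{t_1}\frac{\tau+\beta(1-u^\rho)}u\,du+o(\lambda).$$

Finally, remove the conditioning. Since $h$ is bounded, the reverse Fatou lemma applies as $S\to\infty$. By (S6), dominated convergence applies after dividing by $|\lambda|$ and letting $\lambda\to0$. The result follows because $\Psi_S(1)\to\mathbb E[h(r,G_\theta)]$ with $\theta=\theta^\dagger$. ∎

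### S1.5 Lemmas for Theorem 1

**Lemma 1.** *Under Assumptions 1 and 3, the following hold for every history:*

*(i) $\Pi_n[a_n+b_n]\le J_n/n\le m_n+C\eta_n^2$;*

*(ii) $\Pi_n[a_n]\le(1-2\kappa)J_n/n+C\eta_n^2$;*

*(iii) $\mathbb E[(r-x_n^*)^2\mid\overline W_n]\le C\eta_n^2$, and hence $|p_{n+1}-x_n^*|\le C\eta_n$.*

**Proof.** The first inequality in (i) follows from

$$0\le{\rm KL}(\Pi_n\|\Pi)=J_n-n\Pi_n[a_n+b_n].$$

For the second, note that $a_n+b_n$ is Lipschitz on $\mathcal T$, uniformly over histories. Restrict the integral defining $J_n$ to a ball of radius $1/n$ about a minimizer. Assumption 3(b) gives $J_n\le nm_n+C+d\log n$.

The posterior given $\overline W_n$ alone is proportional to $e^{-na_n}d\Pi$, and $\min_{\mathcal T}a_n=0$ by Assumption 3(a). The same argument, together with (S1), proves (iii).

For (ii), fix $\theta=(r,F)$ and abbreviate $a=a_n(\theta)$ and $b=b_n(\theta)$. Let $r'=r+(x_n^*-r)/M^2$, and choose $\theta'=(r',F')$ as in Assumption 3(a). Then $|\log(F'/F)|\le\sigma$, where $\sigma=|x_n^*-r|/M$. By (S1), $\sigma^2\le a/(2M^2)$.

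Convexity in $r$ gives $a_n(\theta')\le(1-M^{-2})a$. Hoeffding's lemma, applied to $\log(F'/F)$ under $F$, gives ${\rm KL}(F\|F')\le\sigma^2/2$. Therefore

$$b_n(\theta')-b=\sum_j\{f_n(j)-F(j)\}\log\frac{F(j)}{F'(j)}+{\rm KL}(F\|F')\le\sigma\sqrt{2b}+\frac{\sigma^2}2\le b+\sigma^2.$$

It follows that $m_n\le a+2b-a/(2M^2)$, which rearranges to

$$a\le(1-2\kappa)\{2(a+b)-m_n\}.$$

Integrate against $\Pi_n$ and apply both inequalities of (i). ∎

**Lemma 2.** *Under Assumptions 1 and 3, every sequential intervention satisfies*

$$\mathbb E_QJ_{n+1}\le\Bigl(1+\frac{1-\kappa}n\Bigr)\mathbb E_QJ_n+C(\eta_n^2+e_n).$$

**Proof.** We can write

$$J_n=-\log\int\prod_{s\le n}e^{-\ell(W_s,r)}F(Z_s)\,d\Pi-A_n-B_n.$$

Here $A_n$ is the minimum of $\sum_{s\le n}\ell(W_s,r)$ over $r\in[r_-,r_+]$, attained at $x_n^*$. Likewise, $B_n$ is the minimum of $-\sum_{s\le n}\log F(Z_s)$ over all distributions $F$, attained at $f_n$. Evaluating these sums at the minimizers for $n+1$ gives

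$$A_{n+1}-A_n\ge\ell(W_{n+1},x_{n+1}^*)\ge\ell(W_{n+1},x_n^*)-\frac Cn,\qquad B_{n+1}-B_n\ge-\log f_{n+1}(Z_{n+1}).$$

Let $d\Pi_n^+=F(Z_{n+1})\,d\Pi_n/\overline F_n(Z_{n+1})$. By Jensen's inequality,

$$J_{n+1}-J_n\le\log\frac{f_{n+1}(Z_{n+1})}{\overline F_n(Z_{n+1})}+\Pi_n^+[\ell(W_{n+1},r)-\ell(W_{n+1},x_n^*)]+\frac Cn.$$

Since $Z_{n+1}\sim\overline F_n$, another use of Jensen's inequality bounds the conditional mean of the first term by

$$\log\sum_j\frac{nf_n(j)+1}{n+1}\le\frac{|\mathcal Z|}n.$$

The second term equals

$$\Pi_n^+[a_n]+(W_{n+1}-x_n)\,\Pi_n^+[{\rm logit}\,x_n^*-{\rm logit}\,r].$$

By (S1), its mean given the past and $U_{n+1}$ is at most

$$\Pi_n^+[a_n]+C|q_{n+1}-x_n|\,\Pi_n^+[a_n]^{1/2}\le(1+\kappa)\Pi_n^+[a_n]+C(q_{n+1}-x_n)^2.$$

Because the content is drawn from its own predictive distribution, the mean of $\Pi_n^+[a_n]$ given the past is $\Pi_n[a_n]$. Lemma 1(ii) and the inequality $(1+\kappa)(1-2\kappa)\le1-\kappa$ complete the proof. ∎
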